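# Nearly tight complexity bounds for symmetric and black-box SQP type methods in smooth convex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many Hessians of the Lagrangian are needed to solve a convex program with $m$ inequality constraints up to objective gap and constraint violation $\varepsilon$. All functions have $L$-Lipschitz Hessians, a solution lies within distance $R$ of the origin, and the bound may depend on the size of the Hessians only through a logarithm. With $\Lambda=LR^3/\varepsilon$, we give a deterministic sequential quadratic programming (SQP) type method that needs
$$\widetilde{\mathcal O}\big(m^{1/3}+m^{4/13}\Lambda^{2/13}+\Lambda^{2/7}\big)$$
evaluations. In sufficiently high dimension, this is optimal up to logarithmic factors for two classes of deterministic methods: a) those that give equal multipliers to constraints they cannot tell apart, and b) those that use Hessians only through a subproblem solver, polylogarithmically many at a time. For unrestricted deterministic methods we prove a weaker lower bound, whose mixed term is $m^{4/17}\Lambda^{2/17}$. In all three cases, the costs of many constraints and of nonquadratic functions do not simply add.

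2020 Mathematics Subject Classification: 90C25, 90C55, 90C60.

Key words: convex programming, SQP, SQCQP, oracle complexity, lower bounds, acceleration.

## 1 Introduction

Consider the convex program
$$\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$
where $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex and have $L$-Lipschitz Hessians. An SQP method linearizes the constraints and sees their curvature only through matrices
$$H(x,y):=\sum_{i=0}^m y_i\nabla^2 f_i(x),\qquad y\in\mathbb R^{m+1}_+. \tag{2}$$
A sequential quadratically constrained quadratic programming (SQCQP) method uses all $m+1$ Hessians separately.

Alves, Monteiro and Svaiter [1] proved global complexity bounds for one method of each kind. Their SQP bound grows polynomially with the norms of the constraint Hessians, whereas their SQCQP bound does not involve these norms. This raises the question treated here: *what does it cost an SQP method to be insensitive to the size of the Hessians?*

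Let $R$ bound the norm of a solution, let $\Lambda:=LR^3/\varepsilon$, and define
$$\mathcal N(m,\Lambda):=m^{1/3}+(m^2\Lambda)^{2/13}+\Lambda^{2/7}. \tag{3}$$
We prove the following for the task of making the objective gap and every constraint violation at most $\varepsilon$.

* A deterministic method, given $L$, $R$ and a bound on the data at the origin, needs $\widetilde{\mathcal O}(\mathcal N(m,\Lambda))$ evaluations of (2) and of the values and gradients of the $f_i$ (Theorem 5.4). The hidden factor is polylogarithmic in $m$, $\Lambda$ and the ratio of that bound to $\varepsilon$.
* In high dimension, $\Omega(\mathcal N(m,\Lambda))$ evaluations are necessary for every deterministic *symmetric* method, meaning one that gives equal multipliers to constraints which have so far behaved identically. Without symmetry, $\Omega(\mathcal N(m,\Lambda)/q)$ subproblems are necessary if the matrices (2) are accessible only through a *black-box* solver that takes $q$ of them at a time (Theorem 6.1). Our method belongs to both classes, with $q$ logarithmic.
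* A deterministic method subject to neither restriction still needs $\Omega(m^{1/4}+(m^2\Lambda)^{2/17}+\Lambda^{2/7})$ evaluations in high dimension (Theorem 6.1).

We do not close the gap for unrestricted methods, and we prove no lower bound for randomized ones.

The main finding is the middle term of (3), which dominates for $m^{1/6}\le\Lambda\le m^{7/3}$. For example, take $\Lambda=m^{7/6}$. Then $\widetilde{\mathcal O}(m^{1/3})$ evaluations suffice if the functions are quadratic, and also if the constraints are removed. Symmetric methods need $m^{19/39}$ evaluations for the full class. They attain the optimal unconstrained complexity $\Lambda^{2/7}$, up to logarithms, exactly when $m\lesssim\Lambda^{3/7}$.

The exponent has a simple explanation. Let $R=\varepsilon=1$. A convex function can display curvature $\Theta$ at a point and lose it within distance $\Theta/\Lambda$, acquiring a slope of only $\Theta^2/\Lambda$. Doing so in $N$ orthogonal directions changes its values on the unit ball by $\Theta^2\sqrt N/\Lambda$. Curvature of size $\Theta=\Lambda^{1/2}N^{-1/4}$ may therefore be spurious. In an average of $m$ Hessians, it conceals a constraint with true curvature $m\Theta$. Concealed constraints of curvature $N^3$ force $N$ iterations, and $N^3=m\Theta$ gives the middle term.

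The matching method rests on two devices. The first is a prox-function obtained by contracting a Lagrangian, which makes spurious curvature harmless. The second is to impose the constraints at logarithmically many points of a segment, with geometrically increasing tolerances. Convexity then transfers curvature bounds from one reference point to all nearly feasible points. The subproblems are not quadratic programs. Each minimizes, over an ellipsoid or the whole space, a convex quadratic plus a smooth separable penalty of linearized constraints.

We next discuss earlier work. The bounds of [1] refer to a primal-dual residual and to the Euclidean norm of the vector of Lipschitz constants. With all constants equal to $L$, their SQCQP bound for reaching violation $\varepsilon$ is at least of order $m^{1/3}\Lambda^{2/3}$, whereas $\mathcal N(m,\Lambda)\le3m^{1/3}\Lambda^{2/7}$ for $\Lambda\ge1$. Doikov and Nesterov [9] obtain bounds independent of $m$ by using every Hessian. Without constraints, the optimal order is $\Lambda^{2/7}$ [2, 14, 16]. The recent optimal methods for monotone inclusions [11, 18] apply to the optimality system of (1), but the Lipschitz constant of its Jacobian depends on the constraint Hessians. The barrier analysis of [10] also uses bounds on those Hessians.

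Several of our tools are borrowed. Acceleration of trust-region steps comes from [4], and its combination with smoothing and linearization of a maximum of functions comes from [5]. Our alternation of descent steps and cuts follows accelerated level methods [15]. Contraction is applied to the objective in [8], and we apply it to the prox-function. The exponent $1/3$ in $m$ is familiar from reweighted least squares [6]. The lower bound uses a resisting oracle [17] and the usual chain of squared differences. First-order oracles that aggregate constraints are studied, for matrix games, in [12, 13].

**Organization of the paper.** Section 2 defines the problem class and the oracles. Section 3 reduces feasibility to the minimization of a few merit functions. Section 4 solves trust-region problems for these functions. Section 5 presents the method and its complexity, and Section 6 proves the lower bounds. Two auxiliary lemmas are proved in the appendix.

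## 2 The problem class and the oracles

**Notation.** Norms are Euclidean or spectral, $t^+:=\max\{t,0\}$, and $H[h]:=\langle Hh,h\rangle$. The letters $C,c$ denote positive universal constants whose values may change. For a differentiable $f$, let
$$D_f(u,x):=f(u)-f(x)-\langle\nabla f(x),u-x\rangle,\qquad S_f(x,h):=f(x+h)+f(x-h)-2f(x).$$
If $f$ is convex, then $0\le D_f(x+h,x)\le S_f(x,h)$. If $\nabla^2f$ is $M$-Lipschitz, Taylor's formula gives
$$\big|D_f(u,x)-\tfrac12\nabla^2f(x)[u-x]\big|\le\tfrac M6\|u-x\|^3,\qquad |D_f(u,x)-D_f(x,u)|\le\tfrac M6\|u-x\|^3. \tag{4}$$

### 2.1 Assumptions

The following conditions on (1) are in force:

A.1) each $f_i$ is convex and has an $L$-Lipschitz Hessian on $\mathbb R^n$;

A.2) there is an optimal solution $x^*$ with $\|x^*\|\le R$;

A.3) $|f_i(0)|$, $R\|\nabla f_i(0)\|$ and $R^2\|\nabla^2f_i(0)\|$ are at most $G_0\varepsilon$ for every $i$.

A method knows $m,L,R,G_0,\varepsilon$ and must work in every dimension. It must output an *$\varepsilon$-solution*, that is, a point $x$ with $f_0(x)\le f_0(x^*)+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\ge1$. No constraint qualification is assumed.

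### 2.2 Classes of methods

**Definition 2.1.** The *SQP oracle* receives $(x,y)$ and returns $H(x,y)$ together with $f_i(x)$ and $\nabla f_i(x)$ for all $i$. A method using this oracle is *symmetric* if it chooses $y_i=y_{i'}$ whenever constraints $i,i'\ge1$ have returned the same values and gradients in all earlier calls.

**Definition 2.2.** The *black box of width $q$* receives triples $(x^b,y^b,c^b)$, $b=1,\dots,q$, a strongly convex $h:\mathbb R^n\to\mathbb R$, and scalars $\mu\ge0$ and $\vartheta\in(0,\infty]$. It returns the values and gradients of all $f_i$ at $x^1,\dots,x^q$, and the solution of
$$\min_z\ h(z)+\frac12\sum_{b=2}^qH(x^b,y^b)[z-c^b]\quad\text{s.t.}\quad H(x^1,y^1)[z-c^1]+\mu\|z-c^1\|^2\le\vartheta^2. \tag{5}$$
It does not return the matrices.

The function $h$ may depend on everything returned earlier, so it may contain any penalty of linearized constraints. The SQP method of [1] uses a black box of width two. It is also symmetric when started from equal multipliers.

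## 3 Centered pairs and the merit function

Until the end of Subsection 5.1 we consider a normalized feasibility problem. The functions $f_1,\dots,f_m$ are convex with $\Lambda$-Lipschitz Hessians, where $\Lambda\ge1$. Their values, gradients and Hessians at the origin are bounded in norm by $G\ge\max\{m,\Lambda\}$. We assume that
$$f_i(x^*)\le0\quad\text{for all } i,\text{ for some } x^*\text{ with }\|x^*\|\le1, \tag{6}$$
and we seek $x$ with $\max_if_i(x)\le1$. We may take $G$ larger than any fixed universal constant. Set
$$\ell:=\lceil\ln G\rceil,\qquad J:=5\ell,\qquad K:=32\ell,\qquad\varrho:=6\ell,$$
$$X(t):=\{u:\|u\|\le\varrho,\ f_i(u)\le t\ \ \forall i\}.$$
On the ball of radius $G$ we have $|f_i|\le G^4$ and $\|\nabla f_i\|\le G^3$.

**Definition 3.1.** Let $a\in\mathbb R^n$, $\Delta\ge1$ and $s_i:=2\Delta-f_i(a)$. The pair $(a,\Delta)$ is *centered* if $a\in X(\Delta)$ and
$$\varphi(u):=\frac1m\sum_{i=1}^m\frac{D_{f_i}(u,a)}{s_i}\le20\varrho^2\qquad\forall u\in X(\Delta/2). \tag{7}$$

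The pair $(0,\Delta)$ is centered for every $\Delta\ge G^5$. Fix a centered pair, and note that $s_i\ge\Delta\ge1$. Our aim is to halve $\Delta$.

We use a penalty-barrier function in the spirit of [3]:
$$\psi(t):=\begin{cases}e^t-1,&t\ge0,\\-\ln(1-t),&t\le0,\end{cases}\qquad\sigma(t):=1+(-t)^+.$$
It is increasing, convex and twice continuously differentiable, and
$$(\ln\psi')'=1/\sigma,\qquad\sigma(t)\psi'(t)=1+\psi(t)^+=e^{t^+}. \tag{8}$$
For $j=0,\dots,J$, let $t_j:=\frac34+\frac j{4J}$ and $x^{(j)}:=a+t_j(x-a)$. For each index $\alpha=(i,j)$, define
$$g_\alpha(x):=\frac K{2^js_i}\Big(f_i(x^{(j)})-(1-t_j)f_i(a)-\frac{t_j\Delta}4\Big).$$
Each $g_\alpha$ is convex and has a $K\Lambda$-Lipschitz Hessian. Let $g_{\alpha,w}$ be its linearization at $w$. The *merit function* and its linearized version are
$$P(x):=\|x\|^2+\frac1m\sum_\alpha\psi(g_\alpha(x)),\qquad P_w(x):=\|x\|^2+\frac1m\sum_\alpha\psi(g_{\alpha,w}(x)).$$
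Both are $2$-strongly convex, $P_w\le P$, and $P_w(w)=P(w)$. Let $\hat x$ minimize $P$, and put $P^*:=P(\hat x)$.

**Lemma 3.2.** The following statements hold:

(a) if $\|x\|,\|w\|\le G$, then
$$\|x\|^2+\frac1m\sum_\alpha\exp\big(g_{\alpha,w}(x)^+\big)\le P_w(x)+\varrho^2-3; \tag{9}$$

(b) $g_\alpha\le0$ on $X(\Delta/4)$, and $P^*\le1$;

(c) if $P(x)\le2$, then $\|x\|\le\varrho$ and $f_i(x^{(0)})\le(3f_i(a)+5\Delta)/16$ for all $i$; in particular, $x^{(0)}\in X(\Delta/2)$;

(d) $P(a)-P^*\le G^{33}$.

*Proof.* (a) We have $g_{\alpha,w}(x)\ge1-G^5$, so $\psi(g_{\alpha,w}(x))\ge-5\ell$. By (8), the left side of (9) is at most $P_w(x)+(J+1)(5\ell+1)$. Finally, $(5\ell+1)^2\le\varrho^2-3$.

(b) The first claim follows from the convexity of $f_i$. It gives $P(x^*)\le\|x^*\|^2\le1$.

(c) By (9) with $w=x$, we have $P\ge3$ on the sphere of radius $\varrho$. The convex set $\{P\le2\}$ contains $x^*$, so it lies inside this sphere. Then (9) gives $g_\alpha(x)\le\ln(m\varrho^2)\le2\ell=K/16$. For $j=0$ this means
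$$f_i(x^{(0)})\le\frac{f_i(a)}4+\frac{3\Delta}{16}+\frac{s_i}{16}=\frac{3f_i(a)+5\Delta}{16}\le\frac\Delta2 .$$

(d) Since $g_\alpha(a)\le K$, we have $P(a)\le\varrho^2+(J+1)e^K$. By (c) and (9), $P^*\ge-\varrho^2$. ∎

**Proposition 3.3.** If $\Delta\ge2$, $P(x)\le2$ and $\|\nabla P(x)\|\le1$, then $(x^{(0)},\Delta/2)$ is centered.

*Proof.* Let $a':=x^{(0)}$ and $s_i':=\Delta-f_i(a')$. Lemma 3.2(c) gives $a'\in X(\Delta/2)$ and $s_i'\ge3s_i/16$. Hence
$$\frac{s_i}K\,\sigma(g_{i0}(x))=\frac{s_i}K+\Big(\frac{f_i(a)}4+\frac{3\Delta}{16}-f_i(a')\Big)^+\le2s_i'.$$
By (8), the number $y_i:=K\psi'(g_{i0}(x))/s_i$ is therefore at least $1/(2s_i')$.

Fix $u\in X(\Delta/4)$ and let $q_\alpha:=\psi'(g_\alpha(x))\langle\nabla g_\alpha(x),x-u\rangle$. Convexity and Lemma 3.2(b) give $q_\alpha\ge\psi'(g_\alpha(x))g_\alpha(x)\ge-1$. Moreover,
$$\frac1m\sum_\alpha q_\alpha=\langle\nabla P(x)-2x,x-u\rangle\le2\varrho+4\varrho^2 .$$
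Thus $\frac1m\sum_iq_{i0}^+\le2\varrho+4\varrho^2+J+1\le6\varrho^2$. Note that $q_{i0}=y_i\langle\nabla f_i(a'),a'-u^{(0)}\rangle$.

Let $A_i$ be the linearization of $f_i$ at $a'$. Since $u=\frac43u^{(0)}-\frac13a$ and $A_i(a)\le f_i(a)\le\Delta$,
$$D_{f_i}(u,a')=f_i(u)+\tfrac13A_i(a)-\tfrac43A_i(u^{(0)})\le\tfrac43\big(s_i'+q_{i0}/y_i\big)\le\tfrac43s_i'(1+2q_{i0}^+).$$
Dividing by $s_i'$ and averaging gives at most $\frac43(1+12\varrho^2)\le20\varrho^2$. ∎

## 4 The trust-region procedure

This section shows that, on suitable sets, $P$ can be minimized with logarithmically many subproblems. Whether a set is suitable depends only on the behavior of the $f_i$ near $a$, even when the set is far from $a$.

### 4.1 Linearization errors

**Definition 4.1.** A vector $h$ is *admissible* if $\|h\|\le1$ and $K\,S_{f_i}(a,4Jh)\le s_i$ for all $i$. Let $\beta:=2^{24}\ell$. A compact convex subset $B$ of the ball of radius $G$ is *small* if $\beta(z-z')$ is admissible for all $z,z'\in B$.

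The admissible vectors form a symmetric convex set. Define $V(z):=\max_\alpha g_\alpha(z)^+$.

**Lemma 4.2.** If $\|z\|\le G$ and $h$ is admissible, then
$$S_{g_\alpha}(z,h)\le4\big(V(z)+\sigma(g_\alpha(z))\big)\qquad\forall\alpha.$$

*Proof.* For $j=J$, we use $\|\nabla^2f_i\|\le3G^2$ on the ball of radius $G+1$, and $2^{-J}\le G^{-3}$. These give $S_{g_\alpha}(z,h)\le3K/G\le1$.

For $j<J$, put $\tau:=t_j/t_{j+1}$ and $k:=t_jh/(1-\tau)=4Jt_jt_{j+1}h$. Then
$$(z\pm h)^{(j)}=\tau z^{(j+1)}+(1-\tau)(a\pm k).$$
Since $S_{f_i}(a,k)\le S_{f_i}(a,4Jh)\le s_i/K$, convexity yields
$$f_i((z+h)^{(j)})+f_i((z-h)^{(j)})\le2\tau f_i(z^{(j+1)})+2(1-\tau)f_i(a)+s_i/K.$$
The offsets $o_j:=(1-t_j)f_i(a)+t_j\Delta/4$ satisfy $o_j=\tau o_{j+1}+(1-\tau)f_i(a)$. Subtracting $2o_j$ and multiplying by $K/(2^js_i)$, we obtain
$$g_{ij}(z+h)+g_{ij}(z-h)\le4\tau g_{i,j+1}(z)+1\le4V(z)+1.$$
Subtracting $2g_{ij}(z)$ completes the proof. ∎

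**Lemma 4.3.** Let $B$ be small, and let $z\in B$ satisfy $P_w(z)+\varrho^2\le6G^{33}$ for some $w\in B$. Then
$$D_{g_\alpha}(u,u')\le2^{-14}\sigma(g_\alpha(z))\qquad\forall\alpha,\ \ \forall u,u'\in B.$$

*Proof.* For admissible $h$ and $t\in[0,1]$, convexity gives $D_{g_\alpha}(z+th,z)\le t\,S_{g_\alpha}(z,h)$. Both $\beta(u-z)$ and $\frac\beta2(2u'-u-z)$ are admissible. By Lemma 4.2,
$$D_{g_\alpha}(u,u')\le S_{g_\alpha}(u',u-u')\le D_{g_\alpha}(u,z)+D_{g_\alpha}(2u'-u,z)\le\frac{12}\beta\big(V(z)+\sigma(g_\alpha(z))\big). \tag{10}$$
By (9), $g_{\alpha,w}(z)\le35\ell$ for all $\alpha$. If $V(z)>0$, apply (10) with $(u,u')=(z,w)$ to an index attaining $V(z)$. For this index $\sigma(g_\alpha(z))=1$, so $V(z)\le35\ell+(V(z)+1)/2$. Thus $V(z)\le71\ell$ in all cases. Substituting in (10) and using $12\cdot72\ell/\beta\le2^{-14}$ proves the claim. ∎

### 4.2 Computing a descent point or a cut

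Let $B$ be small, let $z_0\in B$, and suppose that $\|z-z_0\|\le r$ on $B$. Let the scalars $\bar P$, $\Sigma$ and $\gamma>0$ satisfy
$$\bar P+\varrho^2\le\Sigma\le2G^{33},\qquad18\Sigma K\Lambda r^3\le\gamma\le\Sigma. \tag{11}$$
Set $\bar L:=3\Sigma K\Lambda$ and $\lambda:=6\bar Lr$, so that $\lambda r^2\le\gamma$. Define
$$\Phi(z):=P(z)+\tfrac\lambda2\|z-z_0\|^2,\qquad H_w:=\frac1m\sum_\alpha\psi'(g_\alpha(w))\nabla^2g_\alpha(w),$$
$$\Phi_w(z):=P_w(z)+\tfrac12H_w[z-w]+\tfrac\lambda2\|z-z_0\|^2 .$$
The matrix $H_w$ is a sum of $J+1$ matrices of the form (2), one at each point $w^{(j)}$.

> **Trust-region procedure:**
>
> (1) let $w_0$ minimize $P_{z_0}$ on $B$; if $P_{z_0}(w_0)\ge\bar P$, output the linearization of $P_{z_0}$ at $w_0$ and **stop**;
>
> (2) for $k=0,\dots,I-1$, let $w_{k+1}$ minimize $\Phi_{w_k}$ on $B$;
>
> (3) if $P(w_I)\le\bar P-\gamma$, output $w_I$; otherwise, output the linearization of $P$ at $w_I$.
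>
> **end**

**Proposition 4.4.** Suppose that $r\le1$, and let $I=\lceil C(\ell+(\ln\gamma^{-1})^+)\rceil$ with $C$ sufficiently large. The procedure outputs either

(a) a point $z\in B$ with $P(z)\le\bar P-\gamma$, or

(b) an affine function $A$ with $A\le P$ on $\mathbb R^n$ and $\min_BA\ge\bar P-2\gamma$.

*Proof.* If it stops at step 1, then (b) follows from $P_{z_0}\le P$ and the optimality of $w_0$. Otherwise, Lemma 4.3 applies at $w_0$. Together with (8) and (9), it gives
$$P(w_0)\le P_{z_0}(w_0)+\frac1m\sum_\alpha\psi'(g_\alpha(w_0))D_{g_\alpha}(w_0,z_0)\le\bar P+2^{-14}\big(P(w_0)+\varrho^2\big).$$
Hence $w_0$ lies in the convex set $Z:=\{z\in B:\Phi(z)+\varrho^2\le3\Sigma\}$. So does the minimizer $\hat z$ of $\Phi$ on $B$. By (8) and (9),
$$\frac{K\Lambda}m\sum_\alpha\psi'(g_\alpha(z))\le\bar L\qquad\forall z\in Z. \tag{12}$$

Let $w\in Z$, and let $w_+$ minimize $\Phi_w$ on $B$. We claim that
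$$\Phi(w_+)-\Phi(\hat z)\le\tfrac14\big(\Phi(w)-\Phi(\hat z)\big). \tag{13}$$
Since $P_w(w_+)\le\Phi_w(w_+)\le\Phi(w)$, Lemma 4.3 applies at each of $w$, $w_+$ and $\hat z$. Let $z\in\{w_+,\hat z\}$, and write
$$e=z-w,\qquad t_\alpha=g_\alpha(w),\qquad\tilde t_\alpha=g_{\alpha,w}(z),\qquad D_\alpha=D_{g_\alpha}(z,w).$$
By (4) and (12),
$$|\Phi(z)-\Phi_w(z)|\le\frac1m\sum_\alpha\big|\psi(\tilde t_\alpha+D_\alpha)-\psi(\tilde t_\alpha)-\psi'(t_\alpha)D_\alpha\big|+\frac{\bar L}6\|e\|^3 .$$
Lemma A.1 applies to every summand. Also, $\|e\|\le2r$ gives $\frac98\cdot\frac{\bar L}6\|e\|^3\le\frac18\cdot\frac\lambda2\|e\|^2$.

For $z=w_+$, use Lemma A.1 with $t'=\tilde t_\alpha$, followed by the first inequality in (4):
$$\begin{aligned}|\Phi(w_+)-\Phi_w(w_+)|&\le\frac18\Big(\frac1m\sum_\alpha D_\psi(t_\alpha,\tilde t_\alpha)+\frac12H_w[e]+\frac\lambda2\|e\|^2\Big)\\&\le\tfrac18D_{\Phi_w}(w,w_+)\le\tfrac18\big(\Phi(w)-\Phi_w(w_+)\big).\end{aligned}$$
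For $z=\hat z$, use it with $t'=g_\alpha(\hat z)$, followed by the second inequality in (4) and by (12) at $\hat z$:
$$\begin{aligned}|\Phi(\hat z)-\Phi_w(\hat z)|&\le\frac18\Big(\frac1m\sum_\alpha\big[D_\psi(t_\alpha,g_\alpha(\hat z))+\psi'(g_\alpha(\hat z))D_{g_\alpha}(w,\hat z)\big]+\frac\lambda2\|e\|^2\Big)\\&\le\tfrac18D_\Phi(w,\hat z)\le\tfrac18\big(\Phi(w)-\Phi(\hat z)\big).\end{aligned}$$
Here the square bracket equals $D_{\psi\circ g_\alpha}(w,\hat z)$. The first estimate and $\Phi_w(w_+)\le\Phi_w(\hat z)$ give $\Phi(w_+)\le\frac78\Phi_w(\hat z)+\frac18\Phi(w)$. The second then gives (13). In particular, $w_+\in Z$.

By (13) and strong convexity, $\|w_I-\hat z\|^2\le3\Sigma\,4^{-I}$. By (9), the first and second derivatives of $\Phi$ are bounded by $G^C$ on $Z$. The optimality of $\hat z$ and the choice of $I$ therefore imply $\langle\nabla\Phi(w_I),z-w_I\rangle\ge-\gamma/2$ for all $z\in B$. If $A$ is the linearization of $P$ at $w_I$, then
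$$A(z)+\tfrac\lambda2\|z-z_0\|^2\ge\Phi(w_I)+\langle\nabla\Phi(w_I),z-w_I\rangle\ge P(w_I)-\gamma/2\qquad\forall z\in B.$$
Thus $\min_BA\ge P(w_I)-\gamma$, and (a) or (b) holds. ∎

## 5 The contracted-Lagrangian SQP method

### 5.1 Reducing the gap of the merit function

Let $C_0$ be a large universal constant, fixed before the lower bound on $G$, and set
$$N:=\lceil C_0\ell^5\mathcal N(m,\Lambda)\rceil,\qquad\kappa:=\min\Big\{\frac12,\Big(\frac{\sqrt N}{8\Lambda\varrho^3}\Big)^{1/2}\Big\},\qquad d:=(\kappa N)^{-1/2}.$$
Suppose that $\|\bar x\|\le G$ and $P(\bar x)-P^*\le\delta$, where $0<\delta\le G^{33}$. Define
$$(c_\delta,R_\delta):=\begin{cases}(0,\varrho),&\delta>1,\\(\bar x,\sqrt\delta),&\delta\le1.\end{cases}$$
Lemma 3.2 and strong convexity give $\|c_\delta\|\le\varrho$ and $\|\hat x-c_\delta\|\le R_\delta\le\varrho$. With $\varphi$ as in (7), the prox-function is
$$\omega(u):=\kappa^{-2}\varphi\big(a+\kappa(u-a)\big)+\frac\mu2\|u-c_\delta\|^2,\qquad\mu:=\frac1{\kappa R_\delta^2}.$$
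Its Hessian is the sum of $\mu$ times the identity and one matrix of the form (2), and it is $\kappa\Lambda$-Lipschitz.

The function $\varphi$ is convex and nonnegative, $\varphi(a)=0$, and $\hat x^{(0)}\in X(\Delta/2)$. Therefore
$$\omega\ge0,\qquad\omega(\hat x)\le\kappa^{-2}\cdot\frac{4\kappa}3\cdot20\varrho^2+\frac1{2\kappa}\le28\varrho^2Nd^2. \tag{14}$$

Write $\|h\|_v^2:=\nabla^2\omega(v)[h]$, and let $\|\cdot\|_v^*$ be the dual norm. For $p\in\mathbb R^n$, let $v(p)$ minimize $\omega-\langle p,\cdot\rangle$, and put $\nu(v,p):=\|\nabla\omega(v)-p\|_v^*$. The constant $\zeta:=\kappa\Lambda\mu^{-3/2}$ satisfies
$$\zeta d=\kappa^2\Lambda R_\delta^3/\sqrt N\le1/8 .$$

**Lemma 5.1.** The following statements hold:

(a) if $\nu(v,p)\le2d$, then $\|v(p)-v\|_v\le4d$, and one Newton step for $\omega-\langle p,\cdot\rangle$ gives a point $v_+$ with $\nu(v_+,p)\le d$ and $\|v_+-v\|\le2\varrho/\sqrt N$;

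(b) starting from $a$, at most $N+C(\ell+(\ln\delta^{-1})^+)$ damped or full Newton steps give a point $v$ with $\nu(v,0)\le d$ and $\|v\|\le3\varrho$.

*Proof.* We have $\|h\|\le\|h\|_v/\sqrt\mu$ for every $v$. Hence a full Newton step from a point with decrement $\nu$ has Euclidean length at most $\nu/\sqrt\mu$, and the new decrement is at most $\zeta\nu^2/2$.

(a) The claims about $v_+$ follow from this observation and $d/\sqrt\mu=R_\delta/\sqrt N$. If $\|h\|_v=4d$, then
$$\langle\nabla\omega(v+h)-p,h\rangle\ge16d^2-8d^2-32\zeta d^3>0 .$$
So $v(p)$ lies inside this ellipsoid.

(b) While $\zeta\nu>1$, shorten the Newton step to local length $1/\zeta$. By (4), this decreases $\omega$ by at least $1/(3\zeta^2)$. Since $\omega(a)\le2\mu\varrho^2$, the number of such steps is at most $6\zeta^2\mu\varrho^2\le6(\kappa^2\Lambda\varrho^3)^2\le N$.

Once $\zeta\nu\le1$, each full step at least halves $\nu$ and does not increase $\omega$. Thus $\lceil\log_2(1/(\zeta d))\rceil$ full steps suffice. Finally, $\omega(v)\le\omega(a)$ implies $\|v-c_\delta\|\le\|a-c_\delta\|\le2\varrho$. ∎

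> **Gap reduction procedure:**
>
> (0) set $x=\bar x$ and $p=0$, and compute $v$ as in Lemma 5.1(b);
>
> (1) run the trust-region procedure with
> $$z_0=x+\frac{v-x}N,\qquad B=\Big\{z:\|z-z_0\|_v\le\frac{5d}N\Big\},\qquad r=\frac{5R_\delta}{N^{3/2}},$$
> $$\bar P=P(x),\qquad\Sigma=\delta+2\varrho^2,\qquad\gamma=\frac\delta{8N};$$
>
> (2) (**descent**) if it outputs a point $z$, set $x\leftarrow z$;
>
> (3) (**cut**) if it outputs a nonconstant affine function $A$, set $\pi=-d\,\nabla A/\|\nabla A\|_v^*$ and $p\leftarrow p+\pi$, and update $v$ by one Newton step for $\omega-\langle p,\cdot\rangle$;
>
> (4) if it outputs a constant function, or there have been $2N$ descents, or there have been more than $28\varrho^2N$ cuts, output $x$ and **stop**; otherwise, go to step 1.
>
> **end**

By Lemma 5.1, $\nu(v,p)\le d$ whenever step 1 is entered.

**Lemma 5.2.** If $C_0$ is sufficiently large, then at every execution of step 1 the set $B$ is small, $r\le1$, and (11) holds.

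*Proof.* The constants $C$ in this proof do not depend on $C_0$. Lemma 5.1 and the limit on the number of cuts give $\|v\|,\|v-a\|\le C\ell^3\sqrt N$. Each point of $B$ is within $r$ of $z_0$, so it is a convex combination of $x$ and a point within $5\varrho$ of $v$. Since $\mathcal N(m,\Lambda)\le3\sqrt G$, induction shows that $B$ lies in the ball of radius $G$.

Let $h=\beta(z-z')$ with $z,z'\in B$, and let $k=4Jh$. Then
$$\|k\|_v\le C\ell^2\kappa^{-1/2}N^{-3/2},\qquad\|k\|\le8J\beta r\le C\ell^3N^{-3/2}.$$
In particular, $\|h\|\le1$ and $r\le1$. All Hessians are positive semidefinite and $s_i\ge1$. Comparing the Hessians at $a$ and at $a+\kappa(v-a)$ therefore gives
$$\nabla^2f_i(a)[k]/s_i\le m\|k\|_v^2+\kappa\Lambda\|v-a\|\,\|k\|^2 .$$
We also have $\kappa^{-1}\le2+C\ell^{3/2}\Lambda^{1/2}N^{-1/4}$ and $\kappa\Lambda\le\Lambda^{1/2}N^{1/4}$. Using (4), we conclude that
$$\frac{K\,S_{f_i}(a,k)}{s_i}\le C\ell^{10}\Big(\frac m{N^3}+\frac{m\sqrt\Lambda}{N^{13/4}}+\frac{\sqrt\Lambda}{N^{9/4}}+\frac\Lambda{N^{9/2}}\Big).$$
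By (3), each fraction on the right is at most $(C_0\ell^5)^{-9/4}$. So $h$ is admissible.

Next, $P(x)\le1+\delta$, which gives the first condition in (11). In both cases of the definition of $R_\delta$ we have $\Sigma R_\delta^3/\delta\le3\varrho^5$. Hence
$$18\Sigma K\Lambda r^3/\gamma\le C\ell^6\Lambda N^{-7/2}\le1,$$
which gives the second. ∎

**Proposition 5.3.** The gap reduction procedure calls the trust-region procedure $\mathcal O(\ell^2N)$ times. Its output satisfies $\|x\|\le G$ and $P(x)-P^*\le3\delta/4$.

*Proof.* Only the last inequality remains to be shown. Suppose that it fails. Since $P(x)$ never increases, $P(x)-P^*>3\delta/4$ throughout the run. There are fewer than $2N$ descents, because $2N\gamma=\delta/4$.

Consider an output $A$ of the trust-region procedure. Proposition 4.4 and convexity give
$$A(z_0)-\frac{5d}N\|\nabla A\|_v^*\ge P(x)-\frac\delta{4N}>\Big(1-\frac1N\Big)P(x)+\frac{P^*}N\ge A\Big(z_0+\frac{\hat x-v}N\Big).$$
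Thus $A$ is nonconstant and $\langle\pi,\hat x-v\rangle\ge5d^2$.

Let $E(p):=\omega(\hat x)+\omega^*(p)-\langle p,\hat x\rangle\ge0$, where $\omega^*$ is the conjugate of $\omega$. Since $\nu(v,p+\pi)\le2d$, the convexity of $\omega^*$ and Lemma 5.1(a) give
$$E(p+\pi)-E(p)\le\langle\pi,v(p+\pi)-v\rangle-\langle\pi,\hat x-v\rangle\le4d^2-5d^2=-d^2 .$$
By (14), $E(0)\le28\varrho^2Nd^2$. Hence there are at most $28\varrho^2N$ cuts. None of the stopping rules can then have been met, which is a contradiction. ∎

### 5.2 The method and its complexity

> **Contracted-Lagrangian SQP method (feasibility version):**
>
> (0) set $a=0$, and let $\Delta$ be the least power of two with $\Delta\ge G^5$;
>
> (1) if $a\notin X(\Delta)$, report failure and **stop**; if $\Delta=1$, output $a$ and **stop**;
>
> (2) form $P$, and set $x=a$ and $\delta=G^{33}$; while $\delta>G^{-C_1}$, replace $x$ by the output of the gap reduction procedure and set $\delta\leftarrow3\delta/4$;
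>
> (3) set $(a,\Delta)\leftarrow(x^{(0)},\Delta/2)$ and go to step 1.
>
> **end**

By (9), $\|\nabla^2P\|\le G^C$ on $\{P\le2\}$. We can therefore choose the universal constant $C_1$ so that $P(x)-P^*\le G^{-C_1}$ implies $P(x)\le2$ and $\|\nabla P(x)\|\le1$.

**Theorem 5.4.** Assume A.1–A.3, and let $\Lambda=LR^3/\varepsilon$ and $\ell_0=\ln(2+m+\Lambda+G_0)$. There is a deterministic symmetric method that finds an $\varepsilon$-solution of (1) with
$$\mathcal O\big(\ell_0^{12}\,\mathcal N(m,\Lambda)\big)$$
calls to the SQP oracle. It can also be run with that many calls to a black box of width $\mathcal O(\ell_0)$.

*Proof.* Consider first the feasibility problem under (6). Lemma 3.2(d) and Propositions 3.3 and 5.3 show that every pair $(a,\Delta)$ is centered. So the method outputs a point of $X(1)$.

There are $\mathcal O(\ell)$ values of $\Delta$, each with $\mathcal O(\ell)$ gap reductions. Each reduction has $\mathcal O(\ell^2N)$ trust-region problems, each of these has $\mathcal O(\ell)$ subproblems, and each subproblem needs $\mathcal O(\ell)$ oracle calls. The Newton steps cost less. The total is $\mathcal O(\ell^6N)=\mathcal O(\ell^{11}\mathcal N(m,\Lambda))$. We also report failure if this budget is exceeded. Then, with or without (6), the method either outputs a point of $X(1)$ or correctly reports that (6) is false.

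The multiplier of a constraint is computed from its own values at earlier query points, by the same formula for every constraint. So the method is symmetric. Every use of a Hessian is an instance of (5) with $q\le J+2$. This includes the norms $\|\cdot\|_v^*$, each of which is obtained from one unconstrained quadratic minimization.

For (1), rescale so that $R=1$ and $\varepsilon=2$. Replacing the resulting Lipschitz constant by its maximum with $1$, and $m$ by $m+1$, changes (3) only by a constant factor. The optimal value $f^*$ lies in a known interval $[-U,U]$ with $U=\mathcal O(G_0+\Lambda+1)$. Bisect this interval, applying the feasibility method to $f_0-t,f_1,\dots,f_m$ at $t=U$ and then at each midpoint $t$.

A failure shows that $t<f^*$. A success gives $x$ with $f_0(x)\le t+1$ and $f_i(x)\le1$ for $i\ge1$. After $\mathcal O(\ell_0)$ trials there has been a success with $t\le f^*+1$, and its output is an $\varepsilon$-solution. ∎

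## 6 Lower bounds

We use the following result of Arjevani, Shamir and Shiff [2, Theorem 2]. For every deterministic method with access to values, gradients and Hessians, and all $\mu_1,\mu_2,R,\varepsilon>0$, there is a convex function with $\mu_1$-Lipschitz gradient, $\mu_2$-Lipschitz Hessian and a minimizer within $R$ of the starting point, on which reaching gap $\varepsilon$ takes at least
$$c\min\big\{(\mu_1R^2/\varepsilon)^{1/2},\ (\mu_2R^3/\varepsilon)^{2/7}\big\}$$
calls.

**Theorem 6.1.** There are universal constants $c,C>0$ with the following property. Let $G_0\ge C(m+\Lambda)^2$. Suppose that a deterministic method finds an $\varepsilon$-solution of every problem satisfying A.1–A.3, in every dimension, with at most $N$ calls. Then:

(a) if it uses the SQP oracle and is symmetric, $N+2\ge c\,\mathcal N(m,\Lambda)$;

(b) if it uses the black box of width $q$, $N+2\ge c\,\mathcal N(m,\Lambda)/q$;

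(c) if it uses the SQP oracle without restriction,
$$N+2\ge c\big(m^{1/4}+(m^2\Lambda)^{2/17}+\Lambda^{2/7}\big).$$

*Proof.* Rescale so that $R=\varepsilon=1$ and $L=\Lambda$, and let $T:=N+2$. If $\Lambda\ge1$, apply the result of [2] with $\mu_1=\mu_2=\Lambda$, zero constraints, and the objective shifted to vanish at the origin. It gives $T\ge c\Lambda^{2/7}$ in cases (a) and (c), and $qT\ge c\Lambda^{2/7}$ in case (b). These inequalities are trivial if $\Lambda<1$.

They already imply the theorem if $m<2T$ in cases (a) and (c), or if $m<2q$ in case (b). We exclude these situations, and define $M:=m$, $m/q$ and $m/T$ in the three cases, respectively. It suffices to show that neither of the inequalities
$$T^3\le M/24,\qquad T^{13/2}\le M^2\Lambda/3312 \tag{15}$$
can hold. Suppose that one of them does.

*Step 1: the instances.* Set
$$\theta:=3T^3,\qquad\Theta:=2\theta/M,\qquad\rho:=23\Theta/\Lambda,\qquad\eta:=T^{-1/2},$$
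with $\rho=\infty$ if $\Lambda=0$. Define $\chi:\mathbb R\to\mathbb R$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=2(1-|t|/\rho)^+$. It is even and convex, and $0\le\chi(t)\le\min\{t^2,\rho|t|\}$.

Let $v_1,\dots,v_T$ be orthonormal, let $v_0=v_{T+1}=0$, and write $\xi_j=\langle v_j,x\rangle$. For $j=1,\dots,T-1$, let $i_j\in\{1,\dots,m\}$, and let $c_{1j},\dots,c_{mj}$ satisfy $|c_{ij}|\le2/M$. All of these are chosen in Step 3. For $j=0,\dots,T$, define
$$\begin{aligned}\phi_{ij}(x):={}&\Theta\big[\chi(\xi_j+\xi_{j+1})+\chi(\xi_j-\xi_{j+1})-2\xi_j^2-2\xi_{j+1}^2\big]\\&+\theta\big[\mathbf 1_{\{i=i_j\}}(\xi_j-\xi_{j+1})^2-c_{ij}\chi(\xi_j-\xi_{j+1})\big],\end{aligned}$$
where the second line is omitted for $j\in\{0,T\}$. Put
$$f_0(x):=\theta(\xi_1-\eta)^2,\qquad f_i^{[k]}(x):=4\Theta\|x\|^2-1+\sum_{j=0}^k\phi_{ij}(x),\qquad f_i:=f_i^{[T]} .$$

The negative quadratic terms sum to at most $4\Theta\|x\|^2$ in absolute value, and $\theta|c_{ij}|\le\Theta$. So every $f_i^{[k]}$ is convex, and
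$$f_{i_j}(x)\ge\theta(\xi_j-\xi_{j+1})^2-1,\qquad j=1,\dots,T-1. \tag{16}$$
Each term $\chi(\xi_j\pm\xi_{j+1})$ has a total coefficient in $[0,2\Theta]$. The sum of the matrices $(v_j\pm v_{j+1})(v_j\pm v_{j+1})^{\mathsf T}$ over all $j$ and both signs has norm $4$. Hence $\nabla^2f_i$ has Lipschitz constant at most $2\Theta\cdot(2/\rho)\cdot\sqrt2\cdot4\le\Lambda$, and A.1 holds. The data at the origin are $\mathcal O(T^3)$, which is $\mathcal O((m+\Lambda)^2)$ by (15). So A.3 holds.

*Step 2: solutions.* The unit vector $x^*:=\eta\sum_jv_j$ satisfies $f_0(x^*)=0$ and, for $i\ge1$,
$$f_i(x^*)+1=\Theta\big[(T-1)\chi(2\eta)+4\chi(\eta)\big]\le\min\{4\Theta,\ 4\Theta\rho\sqrt T\}\le1,$$
where the last inequality follows from (15). So A.2 holds, and the optimal value is zero.

By (16), every $1$-solution satisfies
$$|\xi_T-\eta|\le|\xi_1-\eta|+\sum_{j=1}^{T-1}|\xi_j-\xi_{j+1}|\le T\sqrt{2/\theta}<\eta .$$
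Thus no point orthogonal to $v_T$ is a $1$-solution.

*Step 3: the resisting oracle.* At a point with $\xi_j=\xi_{j+1}=0$, the function $\phi_{ij}$ and its gradient vanish. Its Hessian there is zero for $j\in\{0,T\}$, and otherwise equals
$$2\theta\big(\mathbf 1_{\{i=i_j\}}-c_{ij}\big)(v_j-v_{j+1})(v_j-v_{j+1})^{\mathsf T}. \tag{17}$$
We say that link $j$ is *hidden from* $y$ if $y_{i_j}=\sum_{i=1}^mc_{ij}y_i$. The matrices (17) then contribute nothing to $H(x,y)$.

Take $n>(2q+2)T$, with $q=1$ in cases (a) and (c). Fix $v_1$, and set $i_1=1$ and $c_{i1}=0$ for all $i$. On receiving call $k=1,\dots,N$, proceed as follows.

First choose a unit vector $v_{k+1}$ orthogonal to $v_1,\dots,v_k$ and to all points queried so far, including those of call $k$. In case (b), also make it orthogonal to all centers $c^b$ submitted so far and to all earlier solutions of (5). Then answer the call using $f_0$ and the $f_i^{[k]}$, which are now determined. Finally, choose link $k+1$ in the following way.

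* In case (a), the functions $f_i^{[k']}$ with $i\notin\{i_1,\dots,i_k\}$ coincide for each $k'\le k$. By symmetry, every multiplier vector used so far is constant on these indices. Let $i_{k+1}$ be one of them. Put $c_{i,k+1}=1/(m-k-1)$ on the remaining ones, and $c_{i,k+1}=0$ elsewhere. This preserves the coincidence, respects the bound $2/m$, and hides the link from all multiplier vectors used so far.
* In case (b), use Lemma A.2 to hide the link from the $q$ multiplier vectors of call $k$.
* In case (c), use Lemma A.2 to hide the link from all $k\le T$ multiplier vectors used so far.

If the method stops early, continue with dummy calls at the origin with $y=0$. At the end, choose $v_T$ by the same orthogonality rule, and make it orthogonal to the output as well.

*Step 4: consistency.* We verify that the answer to call $k$ is correct for the final functions. At its query points, $\xi_j=0$ for all $j\ge k+1$. So the values and gradients are correct. In cases (a) and (c), every link $j\ge k+1$ is hidden from the multiplier vector of call $k$, so the returned matrix is correct too.

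In case (b), link $k+1$ is hidden from the multipliers of call $k$. The links $j\ge k+2$ may change the matrices in (5). By (17), however, these changes annihilate every vector $z-c^b$, where $z$ is the solution returned at call $k$. The quadratic forms in (5) therefore keep their values and gradients at $z$. Problem (5) is convex and has the Slater point $c^1$, so its Karush–Kuhn–Tucker conditions are necessary and sufficient. They still hold at $z$, which is thus still the unique solution.

On the final instance the method therefore outputs a point orthogonal to $v_T$. This contradicts Step 2. ∎

The instances of Step 1 have the Lagrange multiplier $y^*=0$, so they also satisfy the assumptions of [1]. Theorems 5.4 and 6.1 combine as follows.

**Corollary 6.2.** Let $G_0\ge C(m+\Lambda)^2$ be bounded by a fixed polynomial in $m+\Lambda$. Up to factors polylogarithmic in $m+\Lambda$, the dimension-free complexity of (1) under A.1–A.3 is
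$$m^{1/3}+m^{4/13}\Big(\frac{LR^3}\varepsilon\Big)^{2/13}+\Big(\frac{LR^3}\varepsilon\Big)^{2/7}.$$
This holds for deterministic symmetric methods, and for deterministic black-box methods whose width is at least $C\ell_0$ and at most polylogarithmic in $m+\Lambda$.

## A Appendix

**Lemma A.1.** Let $t,\tilde t\in\mathbb R$ and $0\le D\le2^{-14}\min\{\sigma(t),\sigma(\tilde t+D)\}$. For each $t'\in\{\tilde t,\tilde t+D\}$,
$$|\psi(\tilde t+D)-\psi(\tilde t)-\psi'(t)D|\le\tfrac18\big(\min\{\psi'(t),\psi'(t')\}\,D+D_\psi(t,t')\big).$$

*Proof.* Let $y=\psi'(t)$, $y'=\psi'(t')$ and $\underline y=\min\{y,y'\}$. Since $\sigma$ is nonincreasing, (8) shows that $\ln\psi'$ varies by at most $2^{-14}$ on $[\tilde t,\tilde t+D]$. The left side is therefore at most
$$D\big(|y-y'|+2^{-13}y'\big)\le2D|y-y'|+2^{-13}\underline yD .$$
If $|y-y'|\le y/64$, then $2D|y-y'|\le\underline yD/16$, and the claim follows.

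Suppose that $|y-y'|>y/64$. For $|u-t|\le2^{-9}\sigma(t)$ we have $\sigma(u)\ge\sigma(t)/2$, and hence $|\psi'(u)-y|\le2^{-7}y<|y-y'|/2$. So $t'$ lies outside this interval. The monotonicity of $\psi'$ gives
$$D_\psi(t,t')=\Big|\int_t^{t'}\big(y'-\psi'(u)\big)\,du\Big|\ge2^{-10}\sigma(t)|y-y'|\ge16D|y-y'|,$$
which proves the claim. ∎

The next proof uses Auerbach bases, as is done for $\ell_1$ regression in [7].

**Lemma A.2.** Let $Y\subset\mathbb R^m$ be a subspace of dimension at most $q\le m/2$. There are an index $i_*$ and a vector $c\in\mathbb R^m$ with $\|c\|_\infty\le2q/m$ such that $y_{i_*}=\langle c,y\rangle$ for all $y\in Y$.

*Proof.* By Auerbach's lemma, $Y$ has a basis $\{e^b\}$ with $\|e^b\|_1=1$ in which every coefficient of any $y\in Y$ has modulus at most $\|y\|_1$. Some index $i_*$ satisfies $\sum_b|e^b_{i_*}|\le q/m$. Then $|y_{i_*}|\le(q/m)\|y\|_1$ on $Y$. The Hahn–Banach theorem extends the functional $y\mapsto y_{i_*}$ from $Y$ to $(\mathbb R^m,\|\cdot\|_1)$ without increasing its norm. ∎

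## References

[1] M. Marques Alves, R. D. C. Monteiro, and B. F. Svaiter. Primal-dual regularized SQP and SQCQP type methods for convex programming and their complexity analysis. Manuscript, May 2014.

[2] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 178:327–360, 2019.

[3] A. Ben-Tal and M. Zibulevsky. Penalty/barrier multiplier methods for convex programming problems. *SIAM J. Optim.*, 7(2):347–366, 1997.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

[6] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *Proc. STOC*, 2011.

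[7] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 38(5):2060–2078, 2009.

[8] N. Doikov and Yu. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 30(4):3146–3169, 2020.

[9] N. Doikov and Yu. Nesterov. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.

[10] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

[11] R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[13] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

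[14] D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. arXiv:2205.09647, 2022.

[15] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 149:1–45, 2015.

[16] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2):1092–1125, 2013.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
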